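\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}

\DeclareMathOperator{\cv}{conv}
\DeclareMathOperator{\CP}{CP}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dbn}{\mathsf{DBN}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

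\title{How Small Can the Top Layer of a Deep Belief Network Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine, up to constant factors, how many units a deep belief network needs in its second hidden layer to approximate positive $s$-smooth densities in $d$ dimensions to accuracy $\eps$, when the first hidden layer may be wide. There is a phase transition at $s=d$. For $s<d$ the number is of order $\log(1/\eps)$. For $s\geq d$ it is of order $\log\log(1/\eps)$ on the cube, and for heavy-tailed targets it stays bounded as $\eps\to0$. In the last case, a top layer of fixed size and $m$ units in the first layer achieve the uniform error $O(m^{-1}\log^dm)$.
\end{abstract}

\section{Introduction}

A deep belief network (DBN, \cite{HOT06}) with two binary hidden layers and real visible units draws its hidden state from a restricted Boltzmann machine (RBM). The first hidden layer then selects a translate of a fixed \emph{parental density}, from which the output is sampled. Such networks are universal approximators of probability densities: Sieber and Gehringer \cite{SG23} proved this for general parental densities, with hidden layers of sizes $m$ and $m+1$.

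The second, or \emph{top}, layer has no connection to the visible units. Its only function is to make the units of the first layer dependent. We ask how much of this dependence is needed. Does the top layer have to grow at all when more accuracy is demanded, and if so, how fast? The answer turns out to depend on whether the target has as many derivatives as it has variables.

\paragraph{Contributions.} We measure the error in $L^q$ and let the first layer be as wide as required. Our results are the following.
\begin{itemize}
\item A heavy-tailed density with controlled mixed derivatives can be approximated arbitrarily well with a top layer of \emph{fixed} size, whatever the parental density. Under a mild condition on the parent, $m$ units in the first layer give an error of order $(m^{-1}\log^dm)^{1-1/q}$.
\item For H\"older classes of heavy-tailed densities, a fixed top layer suffices if and only if $s\geq d$. For $s<d$, the required size is of order $\log(1/\eps)$.
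\item For H\"older densities bounded away from zero on the cube, the required size is of order $\log(1/\eps)$ if $s<d$ and of order $\log\log(1/\eps)$ if $s\geq d$.
\end{itemize}
The upper bounds rest on an exact decomposition of the target into finitely many laws, each a limit of sums of independent two-point vectors. The lower bound for $s<d$ rests on a reverse form of Esseen's concentration inequality for such sums.

\paragraph{Related works.} Universal approximation of discrete distributions by RBMs and DBNs was established in \cite{LB08,SH08} and refined in \cite{MA11}; see \cite{RD26} for recent results on efficient representation by Boltzmann machines. For real visible units, Krause et al.\ \cite{KFGI13} showed that hidden layers of sizes $m$ and $m+1$ can emulate a mixture of $m$ densities from an exponential family. The article \cite{SG23} combines this architecture with convex approximation in Banach spaces, and \cite{GYZ22} gives a sufficient number of hidden units, polynomial in $1/\eps$, for Gaussian visible units.

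The constructions of \cite{KFGI13,SG23} spend one top unit per mixture component. It is well known that an RBM with $n$ hidden units is a mixture of $2^n$ product measures, see \cite{MM15}, and from there it is not hard to reduce the top layer to $O(\log(1/\eps))$ units. We are not aware of an earlier result going below this order, or of a lower bound on the top layer that holds for arbitrarily wide first layers in the continuous setting.

Two sampling arguments are borrowed from other areas: Maurey's empirical method \cite{Pis81} and the almost-periodicity argument of Croot and Sisask \cite{CS10}. Further classical tools are credited where they are used.

\section{Deep Belief Networks}

Let $\cD_q$ be the set of probability densities in $L^q(\R^d)$. We identify a density with its law, write $\star$ for convolution and $|\cdot|$ for the Euclidean norm, and put $\varphi_\sigma=\sigma^{-d}\varphi(\cdot/\sigma)$. An RBM with layer sizes $m$ and $n$ is a probability measure
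\[
\pi(h,z)\propto\exp\big(\langle h,Wz\rangle+\langle h,a\rangle+\langle z,a'\rangle\big),\qquad h\in\{0,1\}^m,\ z\in\{0,1\}^n,
\]
with real weights and biases. Given a parental density $\varphi$, the set $\dbn_\varphi(d,m,n)$ consists of the densities
\begin{equation}\label{eq:dbn}
p(x)=\sum_{h,z}\pi(h,z)\,\varphi_\sigma\Big(x-b-\sum_{i=1}^mh_iw_i\Big),
\end{equation}
where $\pi$ is such an RBM, $\sigma>0$, and $b,w_1,\dots,w_m\in\R^d$.

\begin{remark}
The location in \eqref{eq:dbn} is affine in $h$, as in the usual Gaussian-binary DBN. The definition in \cite{SG23} allows an arbitrary function of $h$. The networks constructed there use only the unit vectors $h=e_i$, so they are of the form \eqref{eq:dbn} up to an arbitrarily small error. With a free table of $2^m$ locations our question would be void, since independent fair bits would already be universal.
\end{remark}

A \emph{Bernoulli sum} of length $m$ is the law of $b+\sum_{i=1}^mh_iw_i$, where the $h_i\in\{0,1\}$ are independent with $\prob(h_i=1)=\theta_i$. Let $\cB$ be the set of probability measures that are weak limits of Bernoulli sums, and let $\cv_K(\cB)$ be the set of mixtures of at most $K$ members of $\cB$. The class $\cB$ is closed under convolution and affine maps.

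\begin{example}\label{ex:B}
By the central limit theorem, $\cB$ contains the Gaussian laws. By the Poisson limit theorem, it contains the compound Poisson law $\CP(\nu)=e^{-\nu(\R^d)}\sum_{j\geq0}\nu^{\star j}/j!$ of every finite measure $\nu\geq0$, and hence every infinitely divisible law. Exponential variables have independent binary digits, as do uniform and truncated exponential variables on $[0,1]$, see \cite{Mar71}. Products of these laws therefore belong to $\cB$ as well. In particular, $\cB$ contains both parental densities singled out in \cite{SG23}, the Gaussian and the truncated exponential.
\end{example}

In an RBM, the coordinates of $h$ are independent given $z$. Consequently,
\begin{equation}\label{eq:inclusion}
\dbn_\varphi(d,m,n)\subset\cv_{2^n}(\cB)\qquad\text{for all }m,\text{ provided that }\varphi\in\cB.
\end{equation}

\section{Main Results}

Let $B\geq1$ and $\gamma>0$. We call a continuous positive density $f$ on $\R^d$ \emph{$(B,\gamma)$-regular} if $f(0)\geq1/B$ and
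\begin{align}
|\partial^\alpha f|&\leq Bf&&\text{for all }\alpha\in\{0,1\}^d,\label{eq:reg1}\\
f(x)f(y)&\leq B(1+|y|)^{-d-\gamma}f(x+y)&&\text{whenever }|y|\leq|x|.\label{eq:reg2}
\end{align}
The derivatives are weak ones, and each variable is differentiated at most once. Condition \eqref{eq:reg2} is a heavy-tail condition of subexponential type. Student densities are regular, and so is the density proportional to
\begin{equation}\label{eq:profile}
\Omega(x)=\exp\big(-(1+|x|^2)^{1/4}\big),
\end{equation}
since $\sqrt{|x+y|}\leq\sqrt{|x|}+\frac12\sqrt{|y|}$ for $|y|\leq|x|$. Regularity is preserved, with new constants, if we multiply by a function that is bounded above and away from zero and has bounded derivatives $\partial^\alpha$, $\alpha\in\{0,1\}^d$, and then normalize.

\begin{theorem}\label{thm:fixed}
There is an $n_0=n_0(d,B,\gamma)$ such that every $(B,\gamma)$-regular density $f$ belongs to $\cv_{2^{n_0}}(\cB)$, and
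\[
\lim_{m\to\infty}\ \inf_{p\in\dbn_\varphi(d,m,n_0)}\|f-p\|_{L^q}=0\qquad\text{for all }q\in[1,\infty),\ \varphi\in\cD_q.
\]
Suppose that $q\in(1,\infty]$ and that $\varphi\in\cD_q$ satisfies, for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:parent}
\int_{\R^d}|x|^\kappa\varphi(x)\,dx<\infty,\qquad\sup_{y\neq0}|y|^{-\kappa}\|\varphi(\cdot-y)-\varphi\|_{L^q}<\infty.
\end{equation}
Then there is a $C=C(d,B,\gamma,q,\varphi)$ such that, for all $m\geq2$,
\begin{equation}\label{eq:rate}
\inf_{p\in\dbn_\varphi(d,m,n_0)}\|f-p\|_{L^q}\leq C\left(\frac{\log^dm}{m}\right)^{1-\frac1q}.
\end{equation}
\end{theorem}

Condition \eqref{eq:parent} holds for the Gaussian for every $q$, and for the truncated exponential if $q<\infty$.

\begin{remark}
The rate stated in \cite{SG23}, with $m+1$ top units, is $m^{-(1-1/\min(q,2))}$. For regular targets, \eqref{eq:rate} matches it up to logarithms if $q\leq2$ and improves on it if $q>2$, with a bounded number of top units. We note that the constant in Theorem~3.1 of the arXiv version of \cite{SG23} cannot be independent of $f$, because dilating $f$ multiplies the optimal error by an arbitrary factor. The argument there gives that rate for $f\star\varphi_\sigma$, with $\|\varphi_\sigma\|_{L^q}$ in place of $\|\varphi\|_{L^q}$. We do not use this bound.
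\end{remark}

To see how much smoothness is needed, we fix a \emph{reference density} $f_*$, which is either a regular $C^\infty$ density or the uniform density $\1_{[0,1]^d}$. For $s=k+r$ with $k\in\N_0$ and $r\in(0,1]$, let $\|v\|_{C^s}$ be the maximum of the supremum norms on $\R^d$ of the derivatives of $v$ of order at most $k$ and of the $r$-H\"older seminorms of those of order $k$. We fix $H>1$ and set
\[
\cF_s=\big\{f=vf_*:\ \textstyle\int f=1,\ v\geq1/H,\ \|v\|_{C^s}\leq H\big\}.
\]
The size of the smallest top layer that serves the whole class is
\[
n(\eps)=\min\Big\{n:\ \sup_{f\in\cF_s}\ \inf_{m\in\N}\ \inf_{p\in\dbn_\varphi(d,m,n)}\|f-p\|_{L^q}\leq\eps\Big\}.
\]

\begin{theorem}\label{thm:transition}
Let $s>0$, $q\in[1,\infty)$, and $\varphi\in\cD_q\cap\cB$. Then, as $\eps\downarrow0$,
\[
n(\eps)=\begin{cases}
\Theta\big(\log(1/\eps)\big)&\text{if }s<d,\\
\Theta\big(\log\log(1/\eps)\big)&\text{if $s\geq d$ and }f_*=\1_{[0,1]^d},\\
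O(1)&\text{if $s\geq d$ and $f_*$ is regular.}
\end{cases}
\]
The upper bounds hold for every $\varphi\in\cD_q$. For $f_*=\1_{[0,1]^d}$ we have, more precisely,
\begin{equation}\label{eq:cube}
n(\eps)\leq\Big(\frac ds-1\Big)_+\log_2\frac1\eps+7d\log_2\log\frac1\eps+O(1).
\end{equation}
\end{theorem}

The lower bounds place no restriction on the weights, on $\sigma$, or on $m$. By Pinsker's inequality, they also hold for approximation in Kullback-Leibler divergence. The obstruction is present for typical individual targets as well:

\begin{corollary}\label{cor:generic}
In the first two cases of Theorem~\ref{thm:transition}, the densities that can be approximated arbitrarily well with a top layer of some fixed size form a meagre subset of the compact metric space $(\cF_s,\|\cdot\|_{L^q})$.
\end{corollary}

\section{Proofs}

Sections \ref{sec:network}--\ref{sec:cube} contain the constructions, and Sections \ref{sec:esseen} and \ref{sec:count} contain the obstructions. They are combined in Section~\ref{sec:final}. The letters $c$ and $C$ denote positive constants that may change from line to line.

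\subsection{Mixtures of Bernoulli Sums as Networks}\label{sec:network}

We begin with a converse to \eqref{eq:inclusion}.

\begin{lemma}\label{lem:network}
Let $q\in[1,\infty]$ and $\varphi\in\cD_q$.
\begin{enumerate}
\item Let $\mu$ be a mixture of $2^n$ Bernoulli sums of total length $m_0$. Then $\mu\star\varphi_\sigma$ lies in the $L^q$-closure of $\dbn_\varphi(d,m,n)$ for all $\sigma>0$ and $m\geq m_0+2^n$.
\item If $q<\infty$, then $\cv_{2^n}(\cB)\cap\cD_q$ lies in the $L^q$-closure of $\bigcup_m\dbn_\varphi(d,m,n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the components by $z\in\{0,1\}^n$. Component $z$ has weight $\alpha_z$ and is the law of $b_z+\sum_{i\in G_z}h_iw_i$, with disjoint index sets $G_z$. By continuity we may assume $\alpha_z>0$ and $0<\theta_i<1$. Add to $G_z$ one unit with output weight $b_z$. For small $\eta>0$, we can choose its success probability so that $\prod_{i\in G_z}(1-\theta_i)^{-1}=\alpha_z/\eta$ for the enlarged set. This probability tends to one as $\eta\downarrow0$.

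The Hamming distance $\Delta(z,z')$ is affine in $z$. Hence
\[
\pi(h,z)\propto\exp\Big(\sum_{z'}\sum_{i\in G_{z'}}h_i\Big[\log\frac{\theta_i}{1-\theta_i}-t\,\Delta(z,z')\Big]\Big)
\]
is an RBM. In the limit $t\to\infty$, the state $z$ has probability $\alpha_z$. Given $z$, the units in $G_z$ are then independent with success probabilities $\theta_i$, and all others vanish. Letting also $\eta\downarrow0$, the law of $\sum_ih_iw_i$ tends to $\mu$ in total variation. Its convolution with $\varphi_\sigma$ therefore converges in $L^q$. Surplus units receive zero weights, and the first claim follows.

If $q<\infty$, the map $y\mapsto\varphi_\sigma(\cdot-y)$ is bounded and continuous into $L^q$. Weak convergence $\mu_k\to f$ thus implies $\mu_k\star\varphi_\sigma\to f\star\varphi_\sigma$ in $L^q$. Since $f\star\varphi_\sigma\to f$ as $\sigma\downarrow0$, the second claim follows from the first.
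\end{proof}

\subsection{Exact Decomposition of Regular Densities}\label{sec:exact}

Let $f$ be $(B,\gamma)$-regular. By \eqref{eq:reg1}, $\log f$ is Lipschitz, so $f$ is bounded. Taking $x=y$ in \eqref{eq:reg2} shows that $M(r)=\sup_{|y|\geq r}f(y)$ satisfies $M(r)^2\leq B(1+r)^{-d-\gamma}M(r)$. We thus have
\begin{equation}\label{eq:tails}
B^{-1}e^{-B(|x_1|+\dots+|x_d|)}\leq f(x)\leq B(1+|x|)^{-d-\gamma}.
\end{equation}
For $\tau>0$, let $g(x)=\tau^{-d}e^{-(x_1+\dots+x_d)/\tau}\1_{[0,\infty)^d}(x)$. For $\varsigma\in\{\pm1\}^d$, let $g^\varsigma(x)=g(\varsigma_1x_1,\dots,\varsigma_dx_d)$. We shall use the two identities
\begin{equation}\label{eq:identities}
\prod_{l=1}^d(1+\tau\partial_l)\,g=\delta_0,\qquad g\star g(-\,\cdot)=2^{-d}\sum_\varsigma g^\varsigma.
\end{equation}
Both are tensor products of elementary one-dimensional identities.

The idea is that an atom plus a small heavy-tailed remainder is a multiple of a compound Poisson law. A single component can therefore absorb the whole error of a finite approximation. A density has no atoms, but the second identity in \eqref{eq:identities} supplies one after a factor $g$ has been split off.

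\begin{proposition}\label{prop:exact}
There are $K_0\in\N$ and $\tau\in(0,1]$, depending only on $d,B,\gamma$, such that every $(B,\gamma)$-regular density is a mixture of at most $K_0$ translates of laws of the form
\[
g\star U,\qquad g^\varsigma,\qquad g\star\CP(\nu).
\]
Here $U$ is uniform on a cube of side at most one, and $\nu\geq0$ is absolutely continuous with mass at most $1/2$. In particular, every such density lies in $\cv_{K_0}(\cB)$.
\end{proposition}

\begin{proof}
We choose three constants $\beta$, $T$, $\tau$, in this order.

\emph{Choice of $\beta$.} Let $1/\tau\geq B$ be an integer, let $\cX=\{\tau,2\tau,\dots,1\}^d$, and put $\Gamma(x)=\tau^d\sum_{y\in\cX}g(y-x)$. Summing a geometric series in each coordinate gives
\[
\Gamma(x)\leq2^d\prod_{l=1}^de^{-\max(-x_l,0)/\tau}\,\1_{\{x_l\leq1\}}.
\]
By \eqref{eq:tails}, there is a $\beta=\beta(d,B)\in(0,1)$, independent of $\tau$, with $2^d\beta\Gamma\leq f/4$.

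\emph{Choice of $T$.} For $T\geq1$, let $a(x)=\min\{1,(1+|x|)^{\gamma/3}/T\}$ and $\tilde f=af$. Since $a(x)\leq(1+|y|)^{\gamma/3}a(x+y)$, condition \eqref{eq:reg2} yields
\[
\tilde f(x)\tilde f(y)\leq BT^{-1}(1+|y|)^{-d-\gamma/3}\tilde f(x+y),\qquad|y|\leq|x|.
\]
Integrating, we get $\tilde f\star\tilde f\leq C_1T^{-1}\tilde f$. Moreover, $\tilde f(x+y)\leq C_2\tilde f(x)$ for $y\in[0,1]^d$. The constants $C_1,C_2\geq1$ do not depend on $T$, and we set $T=32C_1C_2/\beta$.

\emph{Choice of $\tau$.} Let $F=\prod_l(1+\tau\partial_l)f$, so that $f=g\star F$. By \eqref{eq:reg1}, $|F-f|\leq B((1+\tau)^d-1)f$. We take $\tau$ so small that $|F-f|\leq f/(8T)\leq\tilde f/8$.

Let $D$ be a cube with integer corners outside which $a=1$. The function $f-2^d\beta\Gamma-\tilde f/2$ is at least $f/4$, and it is Lipschitz on each open cell of the grid $\tau\Z^d$. Hence there is a step function $S\geq0$ on a refinement of this grid, vanishing outside $D$, such that
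\[
\big|S-(f-2^d\beta\Gamma-\tilde f/2)\big|\leq\tilde f/8\qquad\text{almost everywhere on }D.
\]
By \eqref{eq:reg1} and \eqref{eq:tails}, the number of steps is bounded in terms of $d,B,\gamma$. The remainder $\rho=F-2^d\beta\Gamma-S$ satisfies $\tilde f/4\leq\rho\leq2\tilde f$, both on $D$ and outside it. Put $\rho_y=\rho(\cdot+y)/\beta$. Using \eqref{eq:identities} and $|\cX|=\tau^{-d}$, we obtain
\begin{equation}\label{eq:decomposition}
f=g\star S+\beta\tau^d\sum_{y\in\cX}\delta_y\star\Big(\sum_{\varsigma\neq(1,\dots,1)}g^\varsigma+g\star(\delta_0+\rho_y)\Big).
\end{equation}

It remains to identify $\delta_0+\rho_y$. By the choice of $T$,
\[
(\rho_y\star\rho_y)(x)\leq\frac{4C_1}{\beta^2T}\tilde f(x+2y)\leq\frac{4C_1C_2}{\beta^2T}\tilde f(x+y)\leq\frac12\rho_y(x).
\]
In particular $\|\rho_y\|_{L^1}\leq1/2$. The convolution logarithm
\[
\nu_y=\sum_{j\geq1}\frac{(-1)^{j+1}}{j}\rho_y^{\star j},
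\]
familiar from decompounding \cite{BG03}, therefore converges in $L^1$. Its terms alternate in sign and decrease pointwise in modulus, so $0\leq\nu_y\leq\rho_y$. Exponentiating in the Banach algebra of finite measures gives $\delta_0+\rho_y=e^{\|\nu_y\|_{L^1}}\CP(\nu_y)$. Thus \eqref{eq:decomposition} is a mixture of the required form.
\end{proof}

\subsection{Approximation on the Cube}\label{sec:cube}

A density on the cube is not regular. We cut it into pieces that are nearly affine images of regular densities, using finer pieces near the boundary.

\begin{proposition}\label{prop:cube}
Let $f_*=\1_{[0,1]^d}$ and $q\in[1,\infty)$. For small $\eps>0$, put $L=\log(1/\eps)$ and $T=L^6\eps^{-(1/s-1/d)_+}$. Then every $f\in\cF_s$ is within $L^q$-distance $C\eps$ of a density in $\cv_K(\cB)$ with $K\leq C(TL)^d$.
\end{proposition}

\begin{proof}
It suffices to find a nonnegative combination of $K$ members of $\cB$ that is within $C\eps$ of $f$ in both $L^1$ and $L^q$, since we can then normalize it.

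Write $f=vf_*$. Convolve $v$, at scale $\eps^{1/s}$, with a compactly supported smooth kernel of integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. This changes $v$ uniformly by at most $C\eps$. We may therefore assume that $v$ is smooth, that $v\geq1/(2H)$, and that
\[
|\partial^\alpha v|\leq C\max\{1,\eps^{1-|\alpha|/s}\}\leq CT^{|\alpha|},\qquad\alpha\in\{0,1\}^d,
\]
where $|\alpha|$ is the order of the derivative.

Define $t:(0,1)^d\to\R^d$ by $t_l(x)=T\log\frac{x_l}{1-x_l}$. With $\Omega$ from \eqref{eq:profile}, the function $P=\sum_{k\in\Z^d}\Omega(\cdot-k)$ is smooth, positive and periodic. We have
\[
vf_*=\sum_{k\in\Z^d}f_k,\qquad f_k(x)=v(x)\frac{\Omega(t(x)-k)}{P(t(x))}\1_{(0,1)^d}(x).
\]
Fix $k$, put $\bar x=t^{-1}(k)$, and define the affine map $A$ by $(Ay)_l=\bar x_l+\bar x_l(1-\bar x_l)y_l/T$. On $D=[-L^3,L^3]^d$, the map $\phi(y)=t(Ay)-k$ has the coordinates
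\[
\phi_l(y)=T\log\frac{1+(1-\bar x_l)y_l/T}{1-\bar x_ly_l/T}.
\]
As $L^3\leq\sqrt T$, we have $|\phi_l(y)-y_l|\leq C$ and $|\partial_l\phi_l|\leq C$ on $D$. Recall that $\log\Omega$ is Lipschitz and $|\partial^\alpha\Omega|\leq C\Omega$. It follows that
\[
u(y)=\frac{f_k(Ay)}{\Omega(y)}=v(Ay)\frac{\Omega(\phi(y))}{\Omega(y)P(\phi(y))}
\]
satisfies $c\leq u\leq C$ and $|\partial^\alpha u|\leq C$ on $D$ for $\alpha\in\{0,1\}^d$, uniformly in $k$ and $\eps$.

Extend $u$ to $\R^d$ by clipping each coordinate of its argument to $[-L^3,L^3]$. The bounds persist, because no variable is differentiated twice. Hence $u\Omega$ is a multiple of a regular density with uniform constants. By Proposition~\ref{prop:exact}, $\tilde f_k=(u\Omega)\circ A^{-1}$ is a nonnegative combination of at most $C$ members of $\cB$.

The functions $f_k$ and $\tilde f_k$ agree on $A(D)$. At all other points of the cube, $|t(x)-k|\geq L^3-C$, since each $t_l$ is monotone. As $A$ contracts volume, the $L^1$- and $L^q$-norms of $f_k-\tilde f_k$ are at most $Ce^{-L^{3/2}/2}$. We keep the indices with $\max_l|k_l|\leq2qTL$. There are at most $C(TL)^d=e^{O(L)}$ of them, so their errors add up to at most $\eps$.

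The sum of the discarded $f_k$ is at most $C$ everywhere. It is at most $Ce^{-\sqrt{TL}/2}$ where $\max_l|t_l(x)|\leq qTL$, and the rest of the cube has volume at most $2de^{-qL}$. Its $L^1$- and $L^q$-norms are therefore at most $C\eps$.
\end{proof}

\subsection{A Reverse Esseen Inequality}\label{sec:esseen}

Let $I_R=\{\xi\in\R^d:|\xi|\leq R\}$. For a probability measure $\mu$, let
\[
\hat\mu(\xi)=\int e^{\ii\xi\cdot x}\,\mu(dx),\qquad Q_R(\mu)=\sup_{x\in\R^d}\mu(x+I_{1/R}).
\]
We write $|A|$ for the Lebesgue measure of $A\subset\R^d$. Esseen's inequality \cite{Ess68} bounds $Q_R(\mu)$ from above by a constant times the average of $|\hat\mu|$ over $I_R$. In the other direction, Parseval's identity gives only the average of $|\hat\mu|^2$, which would prove our lower bound for $s<d/2$. For Bernoulli sums, the exponent $2$ can be replaced by any number above $1$ in the following sense.

\begin{proposition}\label{prop:esseen}
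For each $\delta\in(0,1)$ there is a $C=C(d,\delta)$ with the following property. If $\mu$ is a Bernoulli sum, $R>0$, $L\geq0$, and $|\hat\mu|\geq e^{-L}$ on a measurable set $A\subset I_R$, then
\[
Q_R(\mu)\geq\frac1C\left(\frac{|A|}{|I_R|}\right)^Ce^{-(1+\delta)L}.
\]
\end{proposition}

Replacing $h_i$ by $1-h_i$ where necessary and dropping trivial terms, we assume from now on that Bernoulli sums have $0<\theta_i\leq1/2$ and $w_i\neq0$. Since $|1-\theta+\theta z|^2=1-\theta(1-\theta)|z-1|^2$ for $|z|=1$, we then have
\begin{equation}\label{eq:modulus}
|\hat\mu(\xi)|\leq\exp\Big(-\frac14\sum_i\theta_i|e^{\ii\xi\cdot w_i}-1|^2\Big).
\end{equation}

\begin{proof}
Assume $|A|>0$ and let $\zeta$ be uniform on $A$. Choose first $\lambda\in[1/2,1)$, then $k_0\in\N$ and $\eta>0$, all depending only on $\delta$, such that
\[
\log\frac1\lambda+\frac{\eta+\lambda^{k_0}}{1-\lambda}\leq\frac\delta8.
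\]
Call $i$ \emph{resonant} if $|\E e^{\ii k\zeta\cdot w_i}|\geq\eta$ for some $1\leq k\leq k_0$. Let $J$ be the set of resonant indices.

\emph{Step 1: the non-resonant units.} Let $i\notin J$, $r=\theta_i/(1-\theta_i)\leq1$, and $r'=\min(r,\lambda)$. For $|z|=1$ we have $|1+rz|^2=(1-r)^2+r|1+z|^2$. If $r>\lambda$, this gives $|1+r'z|^2\geq\lambda|1+rz|^2$. Hence, for every $r$,
\[
\log|1+rz|\leq\log|1+r'z|+r\log(1/\lambda).
\]
Put $z=e^{\ii\zeta\cdot w_i}$, expand $\log(1+r'z)$ in its power series, and take expectations. This yields
\[
\E\log|1+re^{\ii\zeta\cdot w_i}|\leq\frac{\delta r}8\leq\frac{\delta\theta_i}4\leq-\frac\delta4\log(1-\theta_i).
\]
All factors of $\hat\mu$ have modulus at most one, so
$-L\leq\E\log|\hat\mu(\zeta)|\leq(1-\delta/4)\sum_{i\notin J}\log(1-\theta_i)$. Therefore
\begin{equation}\label{eq:off}
\prob(h_i=0\text{ for all }i\notin J)\geq e^{-(1+\delta/2)L}.
\end{equation}

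\emph{Step 2: almost periods of the resonant units.} We use the sampling argument of \cite{CS10}. Consider the vectors
\[
V(\xi)=\big(\sqrt{\theta_i}\,e^{\ii k\xi\cdot w_i}\big)_{i\in J,\,1\leq k\leq k_0},\qquad\bar V=\E V(\zeta).
\]
We have $V(\xi+t)=U_tV(\xi)$ with a diagonal unitary matrix $U_t$. By \eqref{eq:modulus}, $|V(\xi)-V(0)|^2\leq4k_0^3L$ on $A$, and hence $\E|V(\zeta)-\bar V|^2\leq4k_0^3L$. Call $(\zeta_1,\dots,\zeta_\ell)\in A^\ell$ \emph{good} if
\[
\Big|\frac1\ell\sum_{j=1}^\ell V(\zeta_j)-\bar V\Big|^2\leq\frac{8k_0^3L}\ell.
\]
By Markov's inequality, the good tuples have measure at least $|A|^\ell/2$. The differences $(\zeta_j-\zeta_1)_{j\geq2}$ lie in $I_{2R}^{\ell-1}$. Fubini's theorem thus gives a good tuple $(\zeta_j)_j$ and a set $E\subset I_{2R}$ with
\[
|E|\geq\frac{|A|^\ell}{2|I_{2R}|^{\ell-1}}
\]
such that $(\zeta_j+t)_j$ is good for all $t\in E$. By the triangle inequality, $|U_t\bar V-\bar V|^2\leq32k_0^3L/\ell$ for these $t$.

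Let $M=k_0!$. For $k\leq k_0$ and real $x$ we have $|e^{\ii Mx}-1|\leq M|e^{\ii kx}-1|$. The definition of resonance now gives
\begin{equation}\label{eq:periods}
\sum_{i\in J}\theta_i|e^{\ii Mt\cdot w_i}-1|^2\leq\frac{M^2}{\eta^2}\,|U_t\bar V-\bar V|^2\leq\frac{\delta L}4,\qquad t\in E,
\end{equation}
once $\ell=\ell(\delta)$ is large enough.

\emph{Step 3: concentration of the resonant part.} Let $Y=\sum_{i\in J}h_iw_i$, and let $Y'$ be an independent copy. The characteristic function of $Y$ may vanish on $ME$, so we generate $Y-Y'$ in two lazier rounds. Define $\theta_i'\in(0,1)$ by $(1-\theta_i')^2=1-2\theta_i(1-\theta_i)$, and note that $\theta_i'\leq\min(\theta_i,0.3)$. Let $e_i,e_i'$ be independent symmetric $\{0,\pm1\}$-valued variables that are nonzero with probability $\theta_i'$. Then $Y-Y'$ has the law of
\begin{equation}\label{eq:rounds}
\sum_{i\in J}e_iw_i+\sum_{i\in J:\,e_i=0}e_i'w_i.
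\end{equation}
Since $1-u\geq e^{-2u}$ on $[0,0.6]$,
\[
\E e^{\ii e_i\xi\cdot w_i}=1-\tfrac12\theta_i'|e^{\ii\xi\cdot w_i}-1|^2\geq\exp\big(-\theta_i|e^{\ii\xi\cdot w_i}-1|^2\big).
\]
Any random vector $Z$ with nonnegative characteristic function satisfies
\[
\prob(|Z|\leq\varrho)\geq c\varrho^d\int_{I_{1/\varrho}}\E e^{\ii\xi\cdot Z}\,d\xi,
\]
as one sees by testing against $|I_{\varrho/2}|^{-1}\1_{I_{\varrho/2}}\star\1_{I_{\varrho/2}}$. Take $\varrho=1/(2MR)$ and restrict the integral to $ME$. By \eqref{eq:periods}, for \emph{every} $J'\subset J$,
\[
\prob\Big(\Big|\sum_{i\in J'}e_iw_i\Big|\leq\frac1{2R}\Big)\geq c\left(\frac{|A|}{|I_R|}\right)^\ell e^{-\delta L/4}.
\]
Apply this to the first sum in \eqref{eq:rounds} and, conditionally on $(e_i)_i$, to the second. We find
\[
\sup_x\prob\big(|Y-x|\leq1/R\big)\geq\prob\big(|Y-Y'|\leq1/R\big)\geq c\left(\frac{|A|}{|I_R|}\right)^{2\ell}e^{-\delta L/2}.
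\]
Multiplying by the probability \eqref{eq:off} of an event independent of $Y$ completes the proof.
\end{proof}

\subsection{Counting Bernoulli Sums in Frequency Space}\label{sec:count}

From now on $N=R^d$. Up to a logarithm, an $s$-smooth density can carry on the order of $N$ independent Fourier coefficients of size $N^{-1/2-s/d}$. The next lemma shows that $o(N)$ bits describe a component of a bounded mixture to accuracy almost $N^{-3/2}$. The two exponents meet at $s=d$.

\begin{lemma}\label{lem:code}
Let $\delta\in(0,1)$ and $C_0\geq1$. There is a $c_0>0$ such that, for all large $N$, there is a set $\cG\ni0$ of functions on $I_R$ with $\log\#\cG\leq N^{1-c_0}$ and the following properties. Let $\mu$ be a Bernoulli sum and $\alpha\in(0,1]$.
\begin{enumerate}
\item If $\alpha Q_R(\mu)\leq C_0/N$ and $\mu(|x|>N^{C_0})\leq N^{-2}$, then some $G\in\cG$ satisfies $|\alpha\hat\mu-G|\leq N^{-3/2+\delta}$ on $I_R$ outside a set of measure $N^{1-c_0}$.
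\item If $\mu([0,1]^d)\geq1-e^{-N}$, then some $G\in\cG$ satisfies $|\alpha\hat\mu-G|\leq N^{-C_0}$ on $I_R$ outside a set of measure $N^{1-c_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=\delta/4$, $\lambda_i=\theta_i\min(1,R|w_i|)^2$, and $\Lambda=\sum_i\lambda_i$.

\emph{Large $\Lambda$.} Here we follow the Fourier proof of the Kolmogorov--Rogozin inequality, cf.\ \cite{Ess68}. Let $\xi$ be uniform on $I_R$ and $Z_i=|e^{\ii\xi\cdot w_i}-1|/\min(1,R|w_i|)$. The density of $\xi\cdot w_i$ is at most $C/(R|w_i|)$ and is supported on $[-R|w_i|,R|w_i|]$. Hence $\prob(Z_i\leq u)\leq Cu$ for $u>0$. By \eqref{eq:modulus} and Jensen's inequality,
\[
\E|\hat\mu(\xi)|^{1/\log^2N}\leq\sum_i\frac{\lambda_i}\Lambda\,\E\exp\Big(-\frac{\Lambda Z_i^2}{4\log^2N}\Big)\leq\frac{C\log N}{\sqrt\Lambda}.
\]
If $\Lambda>N^\beta$, then $|\hat\mu|\leq e^{-\log^2N}$ outside a set of measure $CN^{1-\beta/2}\log N$, and $G=0$ works for both claims. We may thus assume $\Lambda\leq N^\beta$.

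\emph{A factorization.} Call $i$ \emph{short} if $R|w_i|\leq1$. Any other index is \emph{rare} if $\theta_i\leq1/4$ and \emph{frequent} otherwise. There are at most $4\Lambda$ frequent indices. For short and rare $i$ we have $|\theta_i(e^{\ii\xi\cdot w_i}-1)|\leq1/2$ on $I_R$, and we set
\[
\psi_i(\xi)=\log\big(1+\theta_i(e^{\ii\xi\cdot w_i}-1)\big)-\ii\theta_i\,\xi\cdot w_i\,\1_{\{i\text{ short}\}}.
\]
Then $\operatorname{Re}\psi_i\leq0$, and
\begin{equation}\label{eq:dictionary}
\frac{\psi_i(\xi)}{\lambda_i}=\begin{cases}
\displaystyle\int_0^1\frac{e^{\ii\xi\cdot w_i}-1}{1+u\theta_i(e^{\ii\xi\cdot w_i}-1)}\,du,&i\text{ rare},\\[3mm]
\displaystyle\Big(\frac{\xi\cdot w_i}{R|w_i|}\Big)^2\Phi(\theta_i,\xi\cdot w_i),&i\text{ short},
\end{cases}
\end{equation}
where $\Phi$ is a fixed smooth function on $[0,\frac12]\times[-1,1]$. In particular $|\psi_i|\leq C\lambda_i$. With $b'=b+\sum_{i\text{ short}}\theta_iw_i$ and $\Psi=\sum\psi_i$, we have
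\begin{equation}\label{eq:factorization}
\hat\mu(\xi)=e^{\ii\xi\cdot b'}\prod_{i\text{ frequent}}\big(1-\theta_i+\theta_ie^{\ii\xi\cdot w_i}\big)\ e^{\Psi(\xi)}.
\end{equation}
Finally, a random vector $X$ with law $\mu$ satisfies
\begin{equation}\label{eq:shift}
\E|X-b'|\leq\sqrt\Lambda/R+\Lambda\max_i|w_i|.
\end{equation}

\emph{First claim.} Let $A=\{\xi\in I_R:\alpha|\hat\mu(\xi)|\geq N^{-1+\beta}\}$. If $A$ is nonempty, then $e^{-L}=N^{-1+\beta}/\alpha$ defines an $L\in[0,\log N]$. Proposition~\ref{prop:esseen}, with $\beta/2$ in place of $\delta$, gives
\[
\frac{C_0}N\geq\frac1C\left(\frac{|A|}{|I_R|}\right)^CN^{-1+\beta/2}.
\]
Hence $|A|\leq N^{1-c}$.

Next we remove very large weights. Let $X'=b+\sum h_i'w_i$ be an independent copy of $X$. L\'evy's inequality for sums of independent symmetric vectors \cite[Proposition 2.3]{LT91} gives
\[
\prob\big(\max_i|(h_i-h_i')w_i|>2N^{C_0}\big)\leq2\,\prob\big(|X-X'|>2N^{C_0}\big)\leq4N^{-2}.
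\]
Since $\prob(h_i\neq h_i')\geq\theta_i$, the units with $|w_i|>2N^{C_0}$ all vanish with probability at least $1-4N^{-2}$. We delete them, which changes $\hat\mu$ by at most $8N^{-2}$. By \eqref{eq:shift}, $|b'|\leq N^C$.

We now apply Maurey's method \cite{Pis81} to $\Psi$. Let $\Lambda'\leq\Lambda$ be the sum of $\lambda_i$ over the remaining short and rare indices. If $\Lambda'=0$, put $\Psi'=0$. Otherwise draw $k=\lceil N^{1-\beta}\rceil$ of these indices independently, with probabilities $\lambda_i/\Lambda'$, and put
\[
\Psi'=\frac{\Lambda'}k\sum_{j=1}^k\frac{\psi_{i_j}}{\lambda_{i_j}}.
\]
For each $\xi\in I_R$, we have $\E|\Psi(\xi)-\Psi'(\xi)|^2\leq C\Lambda^2/k\leq CN^{-1+3\beta}$. For some draw, therefore, $|\Psi-\Psi'|\leq N^{-1/2+2\beta}$ outside a set $A'$ of measure $CN^{1-\beta}$. Outside $A\cup A'$, replacing $\Psi$ by $\Psi'$ in \eqref{eq:factorization} changes $\alpha\hat\mu$ by at most $CN^{-3/2+3\beta}$.

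The resulting function is specified by the numbers of terms of each type and by $O(k)$ real parameters of modulus at most $N^C$. For short indices we count $w_i/|w_i|$ as a separate parameter. By \eqref{eq:dictionary}, both $\Psi'$ and the factor in front of $e^{\Psi'}$ are $N^C$-Lipschitz in these parameters, and $\operatorname{Re}\Psi'\leq1$ outside $A'$. Passing to a net of polynomially small mesh thus adds an error of at most $N^{-2}$ outside $A'$. The net has at most $\exp(CN^{1-\beta}\log N)$ elements. As $3\beta<\delta$, the first claim follows.

\emph{Second claim.} Call $i$ \emph{long} if some coordinate of $w_i$ exceeds $R^{-1/2}$ in modulus. Split the long indices into $2d$ classes according to one such coordinate and its sign. Put $k=\lfloor\sqrt R\rfloor+1$ and $\eta=N^{-C_0-2}$.

No class contains $k$ disjoint groups each having $\sum\theta_i\geq\eta$. To see this, suppose otherwise, and let $Y\geq0$ be the modulus of the contribution of this class to its coordinate. Then $\prob(Y=0)\geq e^{-2\Lambda}$ and $\prob(Y>1)\geq(\eta/2)^k$. Both bounds exceed $e^{-N}$. Given the other units, one of these two events forces $X\notin[0,1]^d$, which contradicts the assumption.

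Consequently, each class has fewer than $k$ indices with $\theta_i\geq\eta$. Grouping the others greedily shows that their probabilities add up to at most $2k\eta$. We delete the latter indices, which changes $\hat\mu$ by at most $N^{-C_0-1}$. The remaining weights lie in $[-1,1]^d$, since otherwise $\prob(X\notin[0,1]^d)\geq\eta$. By \eqref{eq:shift}, $|b'|\leq N^C$.

Move the remaining long indices from $\Psi$ into the product in \eqref{eq:factorization}. This product then has $O(\sqrt R+N^\beta)=O(\sqrt N)$ factors. We discretize their parameters, together with $\alpha$ and $b'$, as before.

All indices left in $\Psi$ have $|w_i|\leq\sqrt{d/R}$. On the complex $c\sqrt R$-neighbourhood of $I_R$ they satisfy $|\theta_i(e^{\ii\xi\cdot w_i}-1)|\leq3/4$, so $\Psi$ is holomorphic there and bounded by $C\Lambda$. Cover $I_R$ by $O(\sqrt N)$ balls of radius $c'\sqrt R$ with centres in $I_R$, where $c'$ is small compared with $c$. By Cauchy's estimates, on each ball $\Psi$ is within $N^{-C_0-1}$ of a Taylor polynomial of degree $O(\log N)$. In the rescaled variable this polynomial has $O(\log^dN)$ coefficients of size at most $C\Lambda$, which we also discretize. Altogether we obtain at most $\exp(C\sqrt N\log^{d+1}N)$ functions. Since $|e^\Psi|\leq1$ on $I_R$, one of them is within $CN^{-C_0-1}$ of $\alpha\hat\mu$.
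\end{proof}

\begin{proposition}\label{prop:hard}
Put $\eps_N=N^{-5}$ if $s<d$, and $\eps_N=e^{-2N}$ if $s\geq d$ and $f_*=\1_{[0,1]^d}$. In either case, let $f_0=v_0f_*$ be a density with $\inf v_0>1/H$ and $\|v_0\|_{C^s}<H$. Then there are $c>0$ and, for all large $N$, densities $f_N\in\cF_s$ such that $f_N\to f_0$ in every $L^q$ and
\[
\|f_N-p\|_{L^1}>\eps_N\qquad\text{for all densities }p\in\cv_K(\cB)\text{ with }K\leq N^c.
\]
\end{proposition}

\begin{proof}
Let $\chi$ be the convolution of the uniform density on $[0,\frac12]^d$ with a smooth density compactly supported in $(0,\frac12)^d$. Then $\hat\chi(0)=1$, and $\hat\chi$ vanishes on $4\pi\Z^d\setminus\{0\}$. Let $\Xi$ be the set of points of $4\pi\Z^d\cap I_{R-1}$ with positive coordinates, so that $cN\leq\#\Xi\leq CN$. For $\omega\in\{\pm1\}^\Xi$, put
\[
t_\omega(x)=2a\,\chi(x)\sum_{\xi\in\Xi}\omega_\xi\cos(\xi\cdot x),\qquad a=\frac{N^{-1/2-s/d}}{\log N}.
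\]
By the Salem--Zygmund inequality \cite[Chapter 6]{Kah85}, the trigonometric sum is uniformly bounded by $C\sqrt{N\log N}$ for at least half of all $\omega$. We keep only these. Bernstein's inequality gives $\|t_\omega\|_{C^s}\leq C/\sqrt{\log N}$. Since $\hat t_\omega(0)=0$, the functions $f_\omega=f_0+t_\omega$ belong to $\cF_s$ for large $N$. They tend to $f_0$ in every $L^q$, uniformly in $\omega$.

We have $\hat t_\omega(\xi)=a\omega_\xi$ for $\xi\in\Xi$, and $|\nabla\hat t_\omega|\leq Ca$ because $\hat\chi$ is a Schwartz function. Hence there is a constant $r_0\in(0,1)$ such that
\begin{equation}\label{eq:separation}
|\hat f_\omega-\hat f_{\omega'}|\geq a\quad\text{on }\xi+I_{r_0}\qquad\text{whenever }\omega_\xi\neq\omega'_\xi.
\end{equation}

Suppose that every $f_\omega$ is within $\eps_N$ in $L^1$ of a density $p=\sum_{j\leq K}\alpha_j\mu_j$ with $\mu_j\in\cB$ and $K\leq N^c$. Each $\mu_j$ of positive weight is absolutely continuous. Bernoulli sums that converge to it weakly therefore converge uniformly on balls and cubes, and their characteristic functions converge uniformly on $I_R$. So Lemma~\ref{lem:code} applies to $\mu_j$, with twice the error, if its hypotheses hold with strict inequality.

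If $s<d$, take $\delta=(1-s/d)/3$ and $C_0$ large. To components with $\alpha_j<N^{-2}$ we assign $G_j=0$. The others satisfy
\[
\alpha_jQ_R(\mu_j)\leq C/N+\eps_N<C_0/N,\qquad\mu_j(|x|>N^{C_0})\leq N^2\big(CN^{-\gamma C_0}+\eps_N\big)<N^{-2}.
\]
Here we used \eqref{eq:tails} for $f_*$; on the cube we may take $\gamma=1$. The first part of the lemma provides $G_j\in\cG$.

In the other case, take $\delta=1/2$ and $C_0=s/d+2$. To components with $\alpha_j<N^{-C_0}$ we assign $G_j=0$. The others have mass at most $N^{C_0}e^{-2N}<e^{-N}$ outside the cube, so the second part of the lemma provides $G_j$.

In both cases let $c=\min(\delta,c_0/2)$. For large $N$, we obtain $|\hat f_\omega-\sum_jG_j|\leq a/4$ on $I_R$ outside a set of measure $N^{1-c_0/2}$. By \eqref{eq:separation}, two sign vectors with the same tuple $(G_j)_j$ differ in at most $CN^{1-c_0/2}$ places. There are at most $\exp(N^{1-c_0/2})$ tuples, and thus at most $\exp(CN^{1-c_0/2}\log N)$ sign vectors. This is impossible, since we kept at least $2^{\#\Xi-1}$ of them. Hence some $f_\omega$ can serve as $f_N$.
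\end{proof}

\subsection{Proof of Theorems \ref{thm:fixed} and \ref{thm:transition}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $n_0=\lceil\log_2K_0\rceil$. The first two assertions follow from Proposition~\ref{prop:exact} and Lemma~\ref{lem:network}. For \eqref{eq:rate} we may assume that $m$ is large. We put $k=\lfloor m/(2K_0)\rfloor$ and replace each component by a short Bernoulli sum.

Consider a component $g\star\CP(\nu)$, where $\nu$ has mass $\lambda\leq1/2$. By \cite[Theorem 1]{ABN17}, for every Borel probability measure on $[0,1]^d$ there are $k$ points whose empirical measure differs from it by at most $C_dk^{-1}(\log k)^{d-1/2}$ on every axis-parallel box with a vertex at the origin. We transfer this to $\nu/\lambda$ by a coordinatewise increasing bijection $\R^d\to(0,1)^d$. Boundary points can be moved slightly inwards, as $\nu$ is absolutely continuous. We obtain $\nu'=\frac\lambda k\sum_{i\leq k}\delta_{y_i}$ such that $\nu$ and $\nu'$ differ by at most $Ck^{-1}\log^dk$ on all axis-parallel boxes.

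The function $g$ is an average of indicators of boxes, namely $g=\tau^{-d}\int\1_{[0,y_1]\times\dots\times[0,y_d]}\,g(y)\,dy$. Hence $\|g\star(\nu-\nu')\|_{L^\infty}\leq Ck^{-1}\log^dk$, while $\|g\star(\nu-\nu')\|_{L^1}\leq1$. Since $\nu$ and $\nu'$ have equal mass,
\[
\CP(\nu)-\CP(\nu')=(\nu-\nu')\star\int_0^1\CP\big(u\nu+(1-u)\nu'\big)\,du.
\]
Interpolation and Young's inequality give
\[
\|g\star\CP(\nu)-g\star\CP(\nu')\|_{L^q}\leq C(k^{-1}\log^dk)^{1-1/q}.
\]
Next we replace $\CP(\nu')$ by the law of $\sum_{i\leq k}h_iy_i$ with $\theta_i=\lambda/k$. Coupling each $h_i$ with a Poisson variable of the same mean, as in \cite{LeC60}, shows that the two laws are within $\lambda^2/k$ in total variation. Doing this for every compound Poisson component yields a density $f_1$ with $\|f-f_1\|_{L^q}\leq C(m^{-1}\log^dm)^{1-1/q}$.

Each component of $f_1$ is a Bernoulli sum of length at most $k$, convolved with the laws of at most $2d$ scalar uniform or exponential variables. For each of these variables we keep only the binary digits of weight $2^j$ with $|j|\leq M$, which changes it by at most $C2^{-M}$ in mean. The result is a mixture $\mu$ of $K_0$ Bernoulli sums of total length at most $m/2+CM$. For $\sigma\leq1$, condition \eqref{eq:parent} and the bound $\|\nabla f\|_{L^q}\leq C$ give
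\[
\|(f_1-\mu)\star\varphi_\sigma\|_{L^q}\leq C\sigma^{-d-\kappa}2^{-\kappa M},\qquad\|f-f\star\varphi_\sigma\|_{L^q}\leq C\sigma^\kappa.
\]
With $\sigma=m^{-1/\kappa}$ and a suitable $M=O(\log m)$, both terms are $O(1/m)$. Hence $\|f-\mu\star\varphi_\sigma\|_{L^q}\leq\|f-f_1\|_{L^q}+C/m$, and Lemma~\ref{lem:network} gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
We start with the upper bounds. On the cube, \eqref{eq:cube} follows from Proposition~\ref{prop:cube} and Lemma~\ref{lem:network}. Now let $f_*$ be regular. If $s\geq d$, all members of $\cF_s$ are regular with common constants, and Theorem~\ref{thm:fixed} applies. If $s<d$, they are uniformly H\"older continuous and have uniformly polynomially decaying tails by \eqref{eq:tails}. Each is therefore within $\eps$ of a histogram density with $\eps^{-C}$ cells, and Lemma~\ref{lem:network} gives $n(\eps)=O(\log(1/\eps))$.

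For the lower bounds, note that every $f\in\cF_s$ and every density $p$ satisfy
\begin{equation}\label{eq:l1}
\|f-p\|_{L^1}=2\int(f-p)_+\leq Cr^d\|f-p\|_{L^q}+Cr^{-\gamma},\qquad r\geq1.
\end{equation}
By \eqref{eq:inclusion}, every $f\in\cF_s$ is thus within $L^1$-distance $C\eps^{\gamma/(d+\gamma)}$ of a density in $\cv_{2^{n(\eps)}}(\cB)$. Apply Proposition~\ref{prop:hard} with $f_0=f_*$ and with $N$ defined by $\eps_N=C\eps^{\gamma/(d+\gamma)}$. It follows that $2^{n(\eps)}>N^c$. If $s<d$, then $N$ is of the order of a positive power of $1/\eps$. In the remaining case, $N$ is of order $\log(1/\eps)$. Taking logarithms proves both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The class $\cF_s$ is compact in $L^q$ by the Arzel\`a--Ascoli theorem and dominated convergence. Let $\mathcal A_n$ be its intersection with the $L^q$-closure of $\bigcup_m\dbn_\varphi(d,m,n)$. For $f\in\cF_s$ and $\eta\in(0,1)$, the density $f_0=(1-\eta)f+\eta f_*$ satisfies the hypotheses of Proposition~\ref{prop:hard}. By \eqref{eq:inclusion} and \eqref{eq:l1}, the densities $f_N\to f_0$ lie outside $\mathcal A_n$ for large $N$. Hence each of the closed sets $\mathcal A_n$ is nowhere dense, and their union is meagre.
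\end{proof}

\section{Conclusion}

We have determined the order of the smallest top layer with which a deep belief network approximates H\"older classes of positive densities. For heavy-tailed targets with $d$ derivatives, a fixed top layer suffices, and any further accuracy can be obtained from conditionally independent units in the first layer. The boundary of the cube raises the cost to order $\log\log(1/\eps)$. With fewer than $d$ derivatives the cost is of order $\log(1/\eps)$, which is what a histogram requires.

Two questions remain open. We do not know the leading constants in Theorem~\ref{thm:transition}; in particular, we have not shown that the coefficient $d/s-1$ in \eqref{eq:cube} is optimal. Moreover, our lower bounds assume $\varphi\in\cB$. This covers the Gaussian, the truncated exponential and all infinitely divisible parents, but it leaves open whether some other parental density can move the threshold.

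\begin{thebibliography}{KFGI13}

\bibitem[ABN17]{ABN17} C.~Aistleitner, D.~Bilyk, and A.~Nikolov. Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127, 2017.

\bibitem[BG03]{BG03} B.~Buchmann and R.~Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.}, 31:1054--1074, 2003.

\bibitem[CS10]{CS10} E.~Croot and O.~Sisask. A probabilistic technique for finding almost-periods of convolutions. \emph{Geom. Funct. Anal.}, 20:1367--1396, 2010.

\bibitem[Ess68]{Ess68} C.-G.~Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 9:290--308, 1968.

\bibitem[GYZ22]{GYZ22} L.~Gu, L.~Yang, and F.~Zhou. Approximation properties of Gaussian-binary restricted Boltzmann machines and Gaussian-binary deep belief networks. \emph{Neural Networks}, 153, 2022.

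\bibitem[HOT06]{HOT06} G.~E.~Hinton, S.~Osindero, and Y.-W.~Teh. A fast learning algorithm for deep belief nets. \emph{Neural Comput.}, 18:1527--1554, 2006.

\bibitem[Kah85]{Kah85} J.-P.~Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.

\bibitem[KFGI13]{KFGI13} O.~Krause, A.~Fischer, T.~Glasmachers, and C.~Igel. Approximation properties of DBNs with binary hidden units and real-valued visible units. In \emph{Proc. ICML}, PMLR 28(1):419--426, 2013.

\bibitem[LB08]{LB08} N.~Le~Roux and Y.~Bengio. Representational power of restricted Boltzmann machines and deep belief networks. \emph{Neural Comput.}, 20:1631--1649, 2008.

\bibitem[LeC60]{LeC60} L.~Le~Cam. An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.}, 10:1181--1197, 1960.

\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

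\bibitem[MA11]{MA11} G.~Mont\'ufar and N.~Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. \emph{Neural Comput.}, 23:1306--1319, 2011.

\bibitem[Mar71]{Mar71} G.~Marsaglia. Random variables with independent binary digits. \emph{Ann. Math. Statist.}, 42:1922--1929, 1971.

\bibitem[MM15]{MM15} G.~Mont\'ufar and J.~Morton. When does a mixture of products contain a product of mixtures? \emph{SIAM J. Discrete Math.}, 29:321--347, 2015.

\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e V, \'Ecole Polytechnique, 1981.

\bibitem[RD26]{RD26} T.~Reinhart and G.~De~les~Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

\bibitem[SG23]{SG23} J.~Sieber and J.~Gehringer. Quantitative universal approximation bounds for deep belief networks. In \emph{Proc. ICML}, PMLR 202:31773--31787, 2023. arXiv:2208.09033.

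\bibitem[SH08]{SH08} I.~Sutskever and G.~E.~Hinton. Deep, narrow sigmoid belief networks are universal approximators. \emph{Neural Comput.}, 20:2629--2636, 2008.

\end{thebibliography}

\end{document}
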